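# Every Distribution Is a Hierarchical Universe: Stochastic Separation without Regularity Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher discriminant can correct an error of an Artificial Intelligence (AI) system in one shot if the data are high-dimensional and regularly distributed. For irregular data, Gorban, Grechuk, Mirkes, Stasenko and Tyukin proposed the hypothesis of a hierarchical universe: the data consist of compact granules, and whitening turns each granule into a new universe of the same kind. We prove that a quantitative form of this picture holds for every probability distribution in a ball, with depth and constants independent of the dimension. This gives a stochastic separation theorem with no regularity assumption. In particular, let the density in the unit ball of $\mathbb R^n$ exceed the uniform one by a factor of at most $r^{-n}$, for any fixed $r>0$. Then all but an arbitrarily small fraction of the data splits into cells, and a cell of weight $w$ has false alarm probability at most $(w/e)^{cn^{1/L}}$. Here $L$ is the least integer with $(1-\alpha^2)^{L/2}<r$, and $\alpha$ is the Fisher threshold. Except possibly at the points where $L$ jumps, no choice of cells and affine preprocessing improves the exponent $1/L$. A hierarchy with these separation properties can be learned from unlabelled examples in time polynomial in their number.

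**Keywords:** blessing of dimensionality; stochastic separation; Fisher discriminant; hierarchical clusters; whitening; AI correctors

## 1. Introduction

### 1.1. Correctors and the Regularity Hypothesis

A corrector recognises situations that resemble a known error $x$ of an AI system. It should rarely react to anything else. The simplest corrector reacts to $y$ when $(x,y)\ge\alpha(x,x)$, where $0<\alpha<1$. If this inequality fails, $x$ is *$\alpha$-Fisher separable* from $y$.

Let $\mathbb B_n$ be the closed unit ball and $V_n$ its volume. Denote by $\mathcal M(n,r)$ the class of distributions in $\mathbb B_n$ with density at most $1/(r^nV_n)$. The prototype stochastic separation theorem ([2], and Theorem 1 of [1]) concerns this class. It says that a random point is separable from any set in $\mathbb B_n$ of up to exponential size, with high probability, provided that $r>1/(2\alpha)$. For small $r$ the conclusion is false, as a mixture of two distant balls of radius $r$ shows.

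The theorems of [1] admit dense clusters, but they transfer the regularity assumption to the cluster centres. To go further, Section 3.5 of [1] suggests that data form a *hierarchical universe*. Patterns are compact granules. A centralised and whitened granule becomes a new unit ball, which contains granules of its own. The authors offer this as a vision of real data and point out that it is not a theorem.

Which distributions have this structure, and how much separability does it give?

### 1.2. Main Results

* **Every distribution has this structure** (Theorem 1). Each non-terminal granule, after its own whitening, lies in the unit ball and is concentrated near the sphere. Its children are compact, and its light children are spread out. The depth is logarithmic in the resolution.
* **The hierarchy determines separability** (Theorem 2). Up to constants, the points that can fail to be separable from $N$ others are those in children of relative weight greater than $1/N$.
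* **Every distribution splits into a low-dimensional part and highly separable cells** (Theorem 3). For $\mathcal M(n,r)$ the first part is absent and we obtain the $n^{1/L}$ law of the abstract. This law is optimal (Theorem 4).
* **The structure can be learned** (Theorem 5). For distributions in $\mathcal M(n,r)$ and most errors, there is a training size $M$ at which the false alarm probability is at most $M^{-c(n/\ln n)^{1/L}}$.

### 1.3. Bibliographic Comments

* *Stochastic separation.* Sharp Fisher estimates are known for log-concave and product distributions and for certain mixtures [3]. Linear separability holds more widely [2], but the hyperplane then depends on the whole dataset. Exponential linear separability of independent samples was recently characterised through Tukey depth [4]. The same work shows that a distribution-free guarantee of it requires exponentially many training points. Separation probabilities are used as measures of dimension in [5,6].
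* *Decompositions.* The closest earlier construction is due to Andoni and Razenshteyn [7]. For nearest neighbour search, they split a dataset into dense caps and a pseudo-random remainder, recentre the caps, and repeat. Our greedy construction follows this idea. We add self-consistent whitening and control all weight thresholds at once, which leads to the exact exponent. Other decompositions of general measures into regular parts appear in [8,9]. The selection of a gap between scales is familiar from strong regularity lemmas [10].
* *Whitening.* Lemma 2 is a penalised version of the minimum covariance determinant method and its concentration step [11]; see also outlier removal [12]. The spectral function in Lemma 1 was used by Nikolov [13].
* *Other ingredients.* Lemma 3 combines dependent random choice [14] with Maurey's empirical method. The extremal distribution is modelled on the generalised random energy model [15]. Hierarchical organisation of real data is tested in [16].

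### 1.4. The Structure of the Paper

Section 2 defines cells and their separability dimensions. Section 3 constructs the hierarchy. Section 4 proves the separation law and its optimality, and Section 5 gives the learning algorithm. Conclusions and discussion follow. Appendix A states the standard probabilistic inequalities that we use.

## 2. Postclassical Cells

Throughout, $\mu$ is a Borel probability measure on $\mathbb B_n$, and $\mu(S)$ is the *weight* of $S$. Partitions are understood up to sets of weight zero. Atoms are allowed, so $\mu$ may be the empirical measure of any finite dataset.

**Definition 1.** A *cell* is a Borel set $C$ of positive weight together with an affine map $T:\mathbb R^n\to\mathbb R^n$, its *chart*, such that $T(C)\subset\mathbb B_n$. Let $x,x'$ be independent with law $\mu(\cdot\mid C)$. The *separability dimensions* of the cell are
$$
d_1(C)=-\ln\sup_{y\in\mathbb B_n}\mathbf P\big((Tx,y)\ge\alpha\|Tx\|^2\big),\qquad
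d_2(C)=-\ln\mathbf P\big((Tx,Tx')\ge\alpha\|Tx\|^2\big).
$$

By the union bound, $Tx$ is separable from any fixed $\delta e^{d_1}$ points of $\mathbb B_n$ with probability at least $1-\delta$. With the same probability, $\sqrt\delta\,e^{d_2/2}$ independent points of the cell are all separable from each other.

Data are called postclassical when their dimension is much greater than the logarithm of the sample size [1]. A cell first appears in a sample of size about $1/\mu(C)$. We therefore look for cells with
$$
d_i(C)\gg 1+\ln\frac1{\mu(C)}.
$$

Each of the two dimensions has a critical contraction ratio:
$$
\rho_1=\sqrt{1-\alpha^2},\qquad \rho_2=\sqrt{1-\alpha}.
$$
The first has a simple origin. If $1-\eta\le\|x\|^2\le1$, $y\in\mathbb B_n$ and $(x,y)\ge\alpha\|x\|^2$, then
$$
\|x-\alpha y\|^2\le(1-2\alpha^2)\|x\|^2+\alpha^2\le 1-\alpha^2+\eta. \tag{1}
$$

## 3. The Hierarchical Universe

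### 3.1. Compactness and Whitening

Fix an integer $k$ with $1\le k\le n$. The *radius* $\operatorname{rad}E$ of an ellipsoid $E$ will mean the geometric mean of its $k$ largest semi-axes.

An ellipsoid of radius $\sigma$ may have long axes, like the elliptic granules of [1]. However, it lies within distance $\sigma$ of a plane of dimension $k-1$, and its volume is at most $\sigma^nV_n$. For a linear map $B$ we have $\operatorname{rad}B(\mathbb B_n)=\|\wedge^kB\|^{1/k}$. Hence, for an invertible affine map $U$ and an ellipsoid $P$,
$$
\operatorname{rad}U^{-1}(P)\le\operatorname{rad}P\cdot\operatorname{rad}U^{-1}(\mathbb B_n). \tag{2}
$$

Consider a distribution with covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put
$$
\lambda=\min_{0\le j<k}\frac{\lambda_{j+1}+\dots+\lambda_n}{k-j},\qquad
\nu_l=\max\{\lambda_l,\lambda\},\qquad
s^2=k(\nu_1\cdots\nu_k)^{1/k}.
$$
We call $s$ the *size* of the distribution. It depends continuously on the covariance matrix. It vanishes only if the distribution is carried by a plane of dimension less than $k$.

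If $s>0$, the *whitening* $W$ subtracts the mean and divides the $l$th principal component by $\sqrt{k\nu_l}$. For $k=n$ this is ordinary whitening, and for $k=1$ it is centralisation and rescaling. For intermediate $k$ it equalises the major components and scales all minor ones by a common factor.

**Lemma 1.** *If $s>0$, then $\mathbb E\|Wx\|^2=1$ and $\operatorname{rad}W^{-1}(\mathbb B_n)=s$. For every invertible affine map $T$,*
$$
s^2\le\big(\operatorname{rad}T^{-1}(\mathbb B_n)\big)^2\,\mathbb E\|Tx\|^2. \tag{3}
$$
*In particular, a distribution carried by an ellipsoid $E$ has size at most $\operatorname{rad}E$.*

**Proof.** The definition of $\lambda$ gives $\lambda\ge\lambda_k$ and
$$
\sum_l\min\{\lambda_l,\lambda\}=\min_{0\le j\le n}\Big(j\lambda+\sum_{l>j}\lambda_l\Big)=k\lambda .
$$
For $s>0$ it follows that $\mathbb E\|Wx\|^2=\sum_l\lambda_l/(k\nu_l)=1$. The semi-axes of $W^{-1}(\mathbb B_n)$ are $\sqrt{k\nu_l}$, so its radius is $s$.

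The same identity gives $\sum_{l\le k}(\nu_l-\lambda_l)=\sum_{l>k}\lambda_l$. Let $\omega_1\le\dots\le\omega_n$ be the squared singular values of the linear part of $T$. Then
$$
\mathbb E\|Tx\|^2\ge\sum_l\omega_l\lambda_l\ge\sum_{l\le k}\omega_l\nu_l\ge(\omega_1\cdots\omega_k)^{1/k}s^2 .
$$
The first inequality is the trace inequality for positive semidefinite matrices. The second holds because mass is moved to smaller coefficients $\omega_l$. The third is the arithmetic–geometric mean inequality. This proves (3). ∎

### 3.2. The Structure Theorem

**Definition 2.** Let $\rho,\sigma,\theta\in(0,1)$ and $K\ge1$, and let $L\ge1$ be an integer. A *hierarchical universe* for $\mu$ is a countable forest, with at most $L+1$ levels, of Borel sets of positive weight called *granules*. Each granule has a *cost* $t(G)\ge\ln(1/\mu(G))$, which does not decrease from parent to child. Three properties are required.

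* **(H1)** The granules of level 1 partition $\mathbb B_n$. Each granule is *flat* or *round*. A flat granule has no children and lies in an ellipsoid of radius at most $\sigma$. A round granule is partitioned by its children.
* **(H2)** Each round granule has an invertible chart $U_G$ with $U_G(G)\subset\mathbb B_n$ and $\mathbb E(\|U_Gx\|^2\mid G)\ge1-\theta$.
* **(H3)** Let $G$ be round, let $t>t(G)$, and let $P$ be a ball of radius $\rho$. The children of $G$ of cost at least $t$ have total weight at most $Ke^{-t}$ inside $U_G^{-1}(P)$. For every $t>0$, the granules of level 1 of cost at least $t$ have total weight at most $Ke^{-t}$.

By (H2) and Markov's inequality, a round granule is concentrated in a thin shell:
$$
\mu\big(\|U_Gx\|^2<1-\eta\mid G\big)\le\theta/\eta. \tag{4}
$$

Let $\mathcal P$ be any family of ellipsoids of radius at most $\rho$ that contains all balls of radius $\rho$.

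**Theorem 1 (Hierarchical universe theorem).** *Suppose that*
$$
\rho^L\le\sigma(1-\theta)^{(L+1)/2}, \tag{5}
$$
*and put $K=4\theta^{-1}(2/\sigma)^{2/\theta}$. For all $n$ and $k$, every probability measure $\mu$ on $\mathbb B_n$ has a hierarchical universe with costs $t(G)=\ln(1/\mu(G))$. Moreover, for every round granule $G$:*

1. *$U_G=\sqrt{1-\theta}\,W_G$, where $W_G$ is the whitening of $\mu(\cdot\mid G)$ itself;*
2. *each child of $G$ lies in $U_G^{-1}(P)$ for some $P\in\mathcal P$;*
3. *(H3) holds for all $P\in\mathcal P$.*

Separation theorems usually assume that there are no heavy tails and that small sets have small probability. Here both properties are conclusions, namely (H2) and (H3).

The proof needs a large piece of the data that is bounded by its own covariance ellipsoid. Put $p=(1-\theta)/\theta$ and $\kappa=\frac12\theta(\sigma/2)^{2p}$.

**Lemma 2.** *Let $S\subset\mathbb B_n$ have positive weight.*

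*(a) There is an ellipsoid $E$ such that $G=S\cap E$ has weight at least $\kappa\mu(S)$, and either $\operatorname{rad}E\le\sigma$ or $E=\{x:\sqrt{1-\theta}\,\|W_Gx\|\le1\}$.*

*(b) At most $2+2p\log_2(2/\sigma)$ principal component computations give an ellipsoid $E$ such that $G=S\cap E$ has weight at least $\kappa\mu(S)$, and either $\operatorname{rad}E\le\sigma$ or the following holds. We have $E=U^{-1}(\mathbb B_n)$ and $\mathbb E(\|Ux\|^2\mid G)\ge1-3\theta$, where $U/\sqrt{1-\theta}$ is the whitening of a subset of $S$.*

**Proof.** For a function $0\le f\le\mathbf 1_S$, write $|f|=\int f\,d\mu$. If $|f|>0$, let $s(f)$ and $W_f$ be the size and whitening of $f\mu/|f|$. Put
$$
\Phi(f)=|f|\,s(f)^{-2p}.
$$
By Lemma 1, $\Phi(\mathbf 1_S)\ge\mu(S)$.

*The flat case.* Suppose that $|f|\ge2\kappa\mu(S)$ and $s(f)\le\sigma/2$. If $s(f)>0$, the ellipsoid $\{\|W_fx\|\le2\}$ has radius at most $\sigma$ and carries at least three quarters of $f\mu$. If $s(f)=0$, a sufficiently thin ellipsoid around the supporting plane carries all of it. Either ellipsoid satisfies the lemma.

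*One concentration step.* Let $s(f)>0$ and $u(x)=\|W_fx\|^2$. Let $g$ be the indicator of $S\cap\{u\le1+1/p\}$, and note that $1+1/p=1/(1-\theta)$. This $g$ maximises the integral of $1+p-pu$ among functions between $0$ and $\mathbf 1_S$. Hence
$$
\int(1+p-pu)\,g\,d\mu\ \ge\ \int(1+p-pu)\,f\,d\mu=|f|. \tag{6}
$$
Let $\bar u$ be the mean of $u$ under $g\mu/|g|$, and put $z=p(1-\bar u)\le p$. Inequality (6) reads $(1+z)|g|\ge|f|$. By (3), $s(g)^2\le\bar u\,s(f)^2$. Since $\bar u^{-p}\ge e^z$, we obtain
$$
|g|\ge\theta|f|,\qquad
\frac{\Phi(g)}{\Phi(f)}\ge\frac{|g|}{|f|}\,e^z\ge\frac{e^z}{1+z}\ge1. \tag{7}
$$
Consequently,
$$
\Phi(f)\ge\mu(S)\ \text{ and }\ s(f)>\sigma/2\quad\Longrightarrow\quad |g|\ge2\kappa\mu(S). \tag{8}
$$

*(a)* The functions $f$ with $|f|\ge2\kappa\mu(S)$ form a weak-* compact subset of $L^\infty(\mu)$. By the flat case, we may assume that $s>\sigma/2$ on this set. Then $\Phi$ is continuous on it and has a maximiser $f$.

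By (8), the corresponding $g$ belongs to the same set. Thus equality holds throughout the second chain in (7), so $z=0$ and $|g|=|f|$. Then (6) is an equality, which forces $f=g$ almost everywhere outside $\{u=1+1/p\}$. On that surface $f\le g$, and the masses are equal, so $f=g$ there too. Therefore $W_f=W_G$ for $G=\{g=1\}$.

*(b)* Start from $f=\mathbf 1_S$. If $s(f)\le\sigma/2$, use the flat case. Otherwise make a concentration step. If $z\le2$, stop with $U=\sqrt{1-\theta}\,W_f$ and $G=\{g=1\}$. Then
$$
\mathbb E(\|Ux\|^2\mid G)=(1-\theta)(1-z/p)\ge1-3\theta .
$$
If $z>2$, replace $f$ by $g$ and repeat. By (7), each repetition at least doubles $\Phi$. On the other hand, $\Phi\le\mu(S)(2/\sigma)^{2p}$ while $s>\sigma/2$. This bounds the number of steps, and (8) gives the required weight. ∎

**Proof of Theorem 1.** To obtain level 1, apply Lemma 2(a) to $\mathbb B_n$, remove the resulting granule, and repeat with the remainder. At every level, declare a granule flat if its ellipsoid $E$ has radius at most $\sigma$. Otherwise declare it round. It then satisfies (H2) and assertion 1.

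The children of a round granule $G$ are also extracted one at a time. Let $R$ be the part of $G$ that has not yet been assigned. While $\mu(R)>0$, choose $P\in\mathcal P$ for which $S=R\cap U_G^{-1}(P)$ has at least half of the supremum of such weights. Apply Lemma 2(a) to $S$. The new child $H$ satisfies assertion 2, and
$$
\mu\big(R\cap U_G^{-1}(P')\big)\le\frac2\kappa\,\mu(H)\le K\mu(H)\qquad\text{for all }P'\in\mathcal P. \tag{9}
$$
Finitely many balls of radius $\rho$ cover $\mathbb B_n$. Thus each step removes a fixed fraction of the remainder, and the children partition $G$.

To prove (H3), consider the first child of weight at most $e^{-t}$. All children of weight at most $e^{-t}$ lie in the remainder from which it was extracted. Inequality (9) at this step gives the bound. The argument for level 1 is the same.

It remains to bound the depth. By Lemma 1, the ellipsoid of a round granule of level 1 has radius at most $(1-\theta)^{-1/2}$. By (2) and Lemma 1, passing to a round child multiplies the radius by at most $\rho(1-\theta)^{-1/2}$. A round granule of level $L+1$ would therefore have an ellipsoid of radius at most $\sigma$, by (5). This is impossible. ∎

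### 3.3. A Criterion for Separability

Take $\mathcal P$ to be the family of balls of radius $\rho$. Let $G$ be a round granule from Theorem 1, and let $x$ have law $\mu(\cdot\mid G)$. Define two quantities:

* $\Pi(N)$ is the supremum, over sets $Y\subset\mathbb B_n$ of at most $N$ points, of the probability that $U_Gx$ is not $\alpha$-Fisher separable from $Y$;
* $\Psi(w)$ is the probability that the child containing $x$ has weight greater than $w\mu(G)$.

**Theorem 2.** *For $N\ge1$ and $\delta,\eta\in(0,1)$,*
$$
\Pi(N)\le\Psi\Big(\frac{\delta}{KN}\Big)+\delta+\frac\theta\eta\qquad\text{if }\alpha^2\ge1-\rho^2+\eta,
$$
$$
\Pi(N)\ge\Psi\Big(\frac1N\Big)-\frac\theta\eta\qquad\text{if }\alpha^2\le1-\rho^2-\eta .
$$

**Proof.** Work in the chart $U_G$. By (4), we may restrict attention to $\|x\|^2\ge1-\eta$ at the expense of $\theta/\eta$.

In the first case, (1) puts all points inseparable from a given $y$ in a ball of radius $\rho$. By (H3), children of relative weight at most $\delta/(KN)$ contribute probability at most $\delta/N$ to this ball. Sum over $y\in Y$.

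In the second case, fewer than $N$ children have relative weight greater than $1/N$. Each lies in a ball of radius $\rho$ with some centre $v$. For a point of the shell in this ball,
$$
2(x,v)\ge\|x\|^2+\|v\|^2-\rho^2\ge\alpha^2+\|v\|^2\ge2\alpha\|v\|.
$$
Thus $v\ne0$, and $x$ is not separable from $v/\|v\|$. Take these unit vectors as $Y$. ∎

## 4. Stochastic Separation for Arbitrary Distributions

### 4.1. The Separation Law

**Theorem 3.** *Let $i\in\{1,2\}$ and $\alpha,\sigma,\varepsilon\in(0,1)$, and let $L$ be an integer with $\rho_i^L<\sigma$. There is $c>0$, depending only on these parameters, with the following property. For all $n$ and $k$, every probability measure $\mu$ on $\mathbb B_n$, and all $1\le a\le cb$, a set of weight at least $1-\varepsilon$ is the union of:*

* *fewer than $e^b$ flat granules, each of weight greater than $e^{-b}$ and contained in an ellipsoid of radius at most $\sigma$;*
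* *at most $\exp(a^{1/L}b^{1-1/L}/c)$ disjoint cells, each satisfying*
$$
d_i(C)\ge c\Big(\frac ba\Big)^{1/L}\Big(a+\ln\frac1{\mu(C)}\Big).
$$

*The chart of each cell is the chart of a granule of Theorem 1 that contains it. One hierarchy serves all $a$ and $b$.*

For example, take $a=1$ and $b=k$. The flat granules lie within distance $\sigma$ of fewer than $e^k$ planes of dimension $k-1$. They are covered by $(3e/\sigma)^k$ balls of radius $2\sigma$, so their dimension at this resolution is $O(k)$. All the cells are postclassical by a factor of order $k^{1/L}$.

**Corollary 1.** *Let $i\in\{1,2\}$ and $\alpha,r,\varepsilon\in(0,1)$, and let $\rho_i^L<r$. There is $c>0$ such that, for every $\mu\in\mathcal M(n,r)$ and $1\le a\le cn$, there are disjoint cells of total weight at least $1-\varepsilon$ with*
$$
d_i(C)\ge c\Big(\frac na\Big)^{1/L}\Big(a+\ln\frac1{\mu(C)}\Big). \tag{10}
$$

**Proof.** Choose $\sigma\in(\rho_i^L,r)$ and $b=n\ln(r/\sigma)$. An ellipsoid of radius at most $\sigma$ has weight at most $e^{-b}$. Hence the first family in Theorem 3 is empty. ∎

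The range $r>1/(2\alpha)$ of the prototype theorem lies inside the case $L=1$. Table 1 shows the first four cases.

**Table 1.** Ranges of $r$ for each exponent when $\alpha=0.8$. The prototype theorem requires $r>0.625$.

| Exponent $1/L$ | $1$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|
| Separation from any set ($d_1$) | 0.6–1 | 0.36–0.6 | 0.216–0.36 | 0.130–0.216 |
| Separation of a sample ($d_2$) | 0.447–1 | 0.2–0.447 | 0.089–0.2 | 0.04–0.089 |

The proof of Theorem 3 uses two lemmas. The first explains the ratio $\rho_2$.

**Lemma 3.** *Let $0<\rho<1$ and $1-\rho^2<\tau<1$. There are $K',c'>0$, depending only on $\rho$ and $\tau$, with the following property. If a distribution $\nu$ on $\mathbb B_n$ gives mass at most $w$ to every ball of radius $\rho$, then independent points from $\nu$ satisfy $\mathbf P((x,x')\ge\tau)\le K'w^{c'}$.*

**Proof.** Choose $\beta>0$ with $1-\rho^2<\beta^2<\tau$, and an integer $q$ with $\beta(\beta+\sqrt{2/q})<\tau$.

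Suppose that the conditional mean of a set $S$ has norm greater than $\beta$. The mean square distance to this mean is then less than $1-\beta^2$. By Markov's inequality, a fraction at least $1-(1-\beta^2)/\rho^2$ of $S$ lies in a ball of radius $\rho$. Hence
$$
\nu(S)\le w':=\frac{w}{1-(1-\beta^2)/\rho^2}. \tag{11}
$$

Let $\psi=\mathbf P((x,x')\ge\tau)$. It suffices to prove $(\psi/2)^{q+1}\le2w'$, and we may assume $\psi/2>w'$. Put $S_x=\{y:(x,y)\ge\tau\}$. The points $x$ with $\nu(S_x)\ge\psi/2$ have measure at least $\psi/2$. For each such $x$, the mean of $S_x$ has norm at most $\beta$, by (11).

Let $v$ be the average of $q$ independent points from $\nu$. With probability at least $(\psi/2)^q$ they all lie in $S_x$. Given this event, the expected squared distance from $v$ to the mean of $S_x$ is at most $1/q$. Therefore
$$
\mathbf P\big((x,v)\ge\tau,\ \|v\|\le\beta+\sqrt{2/q}\big)\ge\tfrac12(\psi/2)^q .
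$$
By Fubini's theorem, some $v$ with $\|v\|\le\beta+\sqrt{2/q}$ has $\nu(S_v)\ge\frac12(\psi/2)^{q+1}$. The mean of $S_v$ has norm at least $\tau/\|v\|>\beta$. Now apply (11). ∎

The second lemma selects a suitable level for each point.

**Lemma 4.** *Let $\rho_i<\rho<1$, $\eta=(\rho^2-\rho_i^2)/2$ and $\theta\le\varepsilon\eta/(3L)$. There is $c>0$, depending only on $\alpha,\rho,\varepsilon,K,L$, such that the following holds for every hierarchical universe with these parameters and all $1\le a\le cb$.*

*There are disjoint cells that, together with the flat granules of weight greater than $e^{-b}$, cover weight at least $1-\varepsilon$. Each cell $C$ lies in a round granule $G$ and has chart $U_G$. For some $h\ge\max\{a,t(G)\}$, every child of $G$ that meets $C$ has cost greater than $h$, and*
$$
h\le\frac{a^{1/L}b^{1-1/L}}c,\qquad
\ln\frac1{\mu(C)}\le\frac hc,\qquad
d_i(C)\ge c\Big(\frac ba\Big)^{1/L}h. \tag{12}
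$$

**Proof.** Put
$$
a_0=a\ln(3K/\varepsilon),\qquad A=(b/a_0)^{1/L},\qquad h(G)=\max\{a_0,t(G)\}.
$$
By taking $c$ small we can make $A$ larger than any prescribed constant.

Discard the granules of level 1 with cost at least $a_0$. By (H3), their weight is at most $\varepsilon/3$. In every round granule, discard the points with $\|U_Gx\|^2<1-\eta$. Round granules occupy at most $L$ levels, so by (4) this removes weight at most $\varepsilon/3$.

Consider a remaining point $x$ whose flat granule has weight at most $e^{-b}$. Let $G_1\supset\dots\supset G_{\ell+1}$ be its chain of granules, so $\ell\le L$. We have $h(G_1)=a_0$ and $h(G_{\ell+1})\ge b=A^La_0$. Hence there is a first index $j$ with
$$
h(G_{j+1})\ge A\,h(G_j).
$$
For this index, $t(G_{j+1})\ge Ah(G_j)$ and $h(G_j)\le A^{L-1}a_0$. Assign $x$ to $G_j$.

Let $C$ be the set of points assigned to a round granule $G$, and put $h=h(G)$. Discard $C$ if $\mu(C)<\varepsilon\mu(G)/(3L)$. This removes weight at most $\varepsilon/3$ in total. Each remaining cell has $\mu(C)\ge\varepsilon e^{-h}/(3L)$, so the first two inequalities in (12) hold. By (H3), every ball $P$ of radius $\rho$ satisfies
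$$
\mu(U_Gx\in P\mid C)\le\frac{3LK}{\varepsilon}\,e^{-(A-1)h}\le e^{-Ah/2}.
$$

For $i=1$, inequality (1) now gives $d_1(C)\ge Ah/2$. For $i=2$, an inseparable pair in the shell has inner product at least $\alpha-\eta>1-\rho^2$. Lemma 3 gives $d_2(C)\ge c'Ah/2-\ln K'\ge c'Ah/4$. ∎

**Proof of Theorem 3.** Choose $\rho\in(\rho_i,1)$ with $\rho^L<\sigma$. Then choose $\theta$ small enough for (5) and for Lemma 4. Apply Lemma 4 to the hierarchy of Theorem 1. The lower bound on $\mu(C)$ in (12) bounds the number of cells. Also $a+\ln(1/\mu(C))\le(1+1/c)h$. The theorem follows after decreasing $c$. ∎

### 4.2. The Exponent Is Optimal

One might hope to improve (10) by choosing other cells or other preprocessing. The next theorem excludes both.

**Theorem 4.** *Let $i\in\{1,2\}$, $L\ge1$ and $0<r<\rho_i^{L-1}$. There is a constant $K_1$ such that, for all sufficiently large $n$ and every $a\in[1,n]$, some $\mu\in\mathcal M(n,r)$ has the following property. Every cell, with any chart, satisfies*
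$$
d_i(C)\le K_1\Big(\frac na\Big)^{1/L}\Big(a+\ln\frac1{\mu(C)}\Big).
$$

Thus (10) is sharp up to a constant whenever $\rho_i^L<r<\rho_i^{L-1}$. The extremal distribution is itself hierarchical. For $a=1$, its $j$th level has about $\exp(n^{j/L})$ branches.

**Proof.** Put $\gamma=\sqrt{1-\rho_i^2}$, which equals $\alpha$ for $i=1$ and $\sqrt\alpha$ for $i=2$. Choose $\beta<\rho_i$, $s_0<1$ and a small $\eta>0$ so that, with $s_j=s_0\beta^j$,
$$
s_{L-1}>re^{\eta},\qquad
\gamma_2:=\Big(1-\beta^2\,\frac{1+\eta}{1-\eta}\Big)^{1/2}>\gamma .
$$
Fix $\gamma_1\in(\gamma,\gamma_2)$. Put $A=(n/a)^{1/L}$ and $t_j=aA^j$, so that $n^{1/L}\le t_1\le\dots\le t_L=n$.

Let $\mathcal N_s$ be the centred Gaussian measure with covariance $s^2I/n$. A *quadric region* is a set defined by one polynomial inequality of degree at most two. Implied constants below depend only on $\alpha,r,L$.

*Step 1. The distribution.* For $1\le j<L$, draw $\lceil e^{t_j}\rceil$ points from the centred Gaussian measure with covariance $(s_{j-1}^2-s_j^2)I/n$. By (A1), for large $n$ we can fix these points so that the empirical measure of every quadric region is at most twice its Gaussian measure plus $e^{-t_j/2}$.

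Let $v_j$ be uniform on the $j$th set of points, and let $v_L$ have law $\mathcal N_{s_{L-1}}$. Take all these vectors independent. Put
$$
X=v_1+\dots+v_L,\qquad Z_j=v_{j+1}+\dots+v_L,\qquad X_j=X-Z_j .
$$
Translates of quadric regions are quadric regions. We can therefore replace the discrete summands by Gaussian ones, one at a time. For every quadric region $Q$ this gives
$$
\mathbf P(Z_j\in Q)\le2^L\big(\mathcal N_{s_j}(Q)+e^{-t_{j+1}/2}\big),\qquad 0\le j<L. \tag{13}
$$

By (13) with $j=0$ and the law of large numbers, the event $\{\|X\|\le1,\ \|v_L\|\ge(1-\eta)s_{L-1}\}$ has probability at least $1/2$ for large $n$. Let $\mu$ be the law of $X$ given this event. Since $V_n\le(2\pi e/n)^{n/2}$, its density is at most
$$
2\Big(\frac{2\pi s_{L-1}^2}{n}\Big)^{-n/2}e^{-n(1-\eta)^2/2}
\le\frac2{V_n}\Big(\frac{e^\eta}{s_{L-1}}\Big)^n\le\frac1{r^nV_n}.
$$

*Step 2. Few directions capture a cell.* Let $C$ be a cell with chart $T$, and put $h=a+\ln(1/\mu(C))$. Say that a unit vector $y$ *captures* $x$ if $(Tx,y)\ge\gamma_1\|Tx\|$. We claim that $e^{O(Ah)}$ unit vectors capture at least half of the weight of $C$.

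We use nets of mesh $\gamma_2-\gamma_1$ in unit spheres of subspaces. In dimension $m$ such a net has $e^{O(m)}$ points. It captures every $x$ for which the projection of $Tx$ onto the subspace has norm at least $\gamma_2\|Tx\|$.

Let $j\in\{1,\dots,L\}$ be the first index with $t_j\ge4h$, or $j=L$ if there is none. In all cases $t_j\le4Ah$. Put $m=\lceil16t_j/\eta^2\rceil$. If the linear part $B$ of $T$ has rank at most $m$, a net in the span of the image of $T$ proves the claim. Otherwise $m<n$, so $j<L$ and $t_j\ge4h$.

Let $\tau_1\ge\dots\ge\tau_n$ be the singular values of $B$. Let $F$ be the span of its first $m$ left singular vectors. Let $\Lambda$ multiply the $l$th of these vectors by $\tau_m/\tau_l$ and act as the identity on $F^\perp$. Then $\Lambda$ is a contraction. The matrix $D=\Lambda B$ satisfies $\|D\|_{\rm HS}^2\ge m\|D\|^2$, where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Put $J=\|D\|_{\rm HS}^2/n$.

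Apply (13) and (A2) to $Z_{j-1}$, conditionally on $X_{j-1}$, and then to $Z_j$. Outside an event of probability at most $2^{L+2}e^{-t_j/2}$, we obtain
$$
\|TX\|^2\ge\|DZ_{j-1}+\Lambda TX_{j-1}\|^2\ge(1-\eta)s_{j-1}^2J,
$$
$$
\operatorname{dist}\big(TX,\ F+\mathbb R\,TX_j\big)^2\le\|DZ_j\|^2\le(1+\eta)s_j^2J .
$$
When both hold, the projection of $TX$ onto $F+\mathbb R\,TX_j$ has norm at least $\gamma_2\|TX\|$.

The vector $X_j$ takes at most $e^{2Lt_j}$ values, and each of these subspaces has dimension at most $m+1$. Their nets contain $e^{O(t_j)}=e^{O(Ah)}$ points in total. For large $n$, the weight left uncaptured is at most
$$
2^{L+3}e^{-t_j/2}\le\tfrac12e^{-t_j/4}\le\tfrac12\mu(C).
$$
This proves the claim.

*Step 3. The dimensions.* Some unit vector $y$ captures a subset $C'\subset C$ of relative weight at least $e^{-O(Ah)}$.

For $i=1$, every $x\in C'$ satisfies $(Tx,y)\ge\alpha\|Tx\|\ge\alpha\|Tx\|^2$. Hence $d_1(C)=O(Ah)$.

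For $i=2$, put $u(x)=Tx/\|Tx\|$, with $u(x)=y$ if $Tx=0$. For independent $x,x'$ from $\mu(\cdot\mid C')$,
$$
\mathbb E\big(u(x),u(x')\big)=\|\mathbb E\,u(x)\|^2\ge\gamma_1^2>\alpha .
$$
Thus $(u(x),u(x'))\ge\alpha$ with probability at least $\gamma_1^2-\alpha$. By symmetry, with at least half of this probability we also have $\|Tx'\|\ge\|Tx\|$. Such a pair is inseparable, so $d_2(C)=O(Ah)$. ∎

## 5. Multi-Correctors Learned from Unlabelled Data

A multi-corrector consists of elementary correctors and a dispatcher [1]. In our setting it operates as follows.

* The dispatcher stores a finite part of a hierarchy.
* An error $x$ is assigned to the deepest known granule $G$ that contains it.
* If $G$ is round, the corrector of $x$ reacts to $y$ when $y\in G$ and $(U_Gx,U_Gy)\ge\alpha\|U_Gx\|^2$.

In the chart, this corrector covers all points of the granule within distance $(1-\alpha)\|U_Gx\|$ of the error. For an error drawn from a cell $C\subset G$ with chart $U_G$, any fixed input causes a false alarm with probability at most $e^{-d_1(C)}$.

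**Theorem 5.** *Let $i,\alpha,r,\varepsilon,L$ be as in Corollary 1. There are $c>0$ and an algorithm that reads independent unlabelled examples in rounds and grows a hierarchy. Its number of arithmetic operations and eigendecompositions is polynomial in the number of examples read.*

*For large $n$ and every $\mu\in\mathcal M(n,r)$, with probability at least $1-1/n$, there are disjoint cells of total weight at least $1-\varepsilon$ with the following property. For each cell $C$ there is a round at the end of which all points of $C$ have the same deepest known granule, whose chart is the chart of $C$. The number $M$ of examples read by then satisfies*
$$
e^{-d_i(C)}\le M^{-c\,(n/\ln n)^{1/L}},\qquad
\ln M\le c^{-1}n^{1-1/L}(\ln n)^{1/L}.
$$

**Proof.** Choose $\rho\in(\rho_i,1)$ and $\sigma$ with $\rho^L<\sigma<r$. Take $\theta$ as in Lemma 4. Choose $\rho'>\rho$ and $\theta'\le\theta/28$ that satisfy (5) in place of $\rho$ and $\theta$. Let $\kappa$ be the constant of Lemma 2 for $\sigma$ and $\theta'$. Finally, choose an integer $q$ such that
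$$
\kappa_1=1-\frac{\rho^2(1+1/q)}{\rho'^2}>0 .
$$

*Candidate balls.* Given a finite sample, call a ball a *candidate* if it has radius $\rho'$ and its centre is an average of $q$ sample points, with repetitions allowed. The heaviest candidate contains at least $\kappa_1$ times as many sample points as any ball of radius $\rho$.

Indeed, draw $x,x_1,\dots,x_q$ independently from the sample points in such a ball. The expected squared distance from $x$ to the average of the others is at most $\rho^2(1+1/q)$. Markov's inequality and averaging over $x_1,\dots,x_q$ prove the assertion.

*The algorithm.* In round $t=1,2,\dots$, process the whole ball and every round granule, including those created during this round. To process a set, repeat the following step. Here $R$ is the part of the set not yet assigned to children.

1. Draw a fresh sample of size $M_t$ from $\mu$, with empirical measure $\hat\mu$.
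2. For the whole ball, put $S=R$. For a granule $G$, map the sample points in $R$ by $U_G$, find their heaviest candidate $P$, and put $S=R\cap U_G^{-1}(P)$. If there are no such points, put $S=\varnothing$.
3. If $\hat\mu(S)<4e^{-t}/(\kappa\theta')$, stop processing this set until the next round.
4. Otherwise, apply Lemma 2(b) to $\hat\mu$ and $S$, and create a child $H=S\cap E$ of cost $t$. It is flat if $\operatorname{rad}E\le\sigma$, and round with chart $U$ otherwise.

Choose $M_t=O(n^2(t+\ln n)e^t)$ so that (A1) holds in each step with $\Delta\le e^{-t}$ and failure probability $e^{-2t}/(3(L+1)n)$.

*Correctness.* Suppose that (A1) has not failed. A new granule satisfies $\hat\mu(H)\ge4e^{-t}/\theta'$, and hence
$$
\mu(H)\ge\hat\mu(H)/4\ge e^{-t}.
$$
Thus its cost is admissible, and at most $(L+1)e^t$ granules exist in round $t$. This round has at most $3(L+1)e^t$ steps. The total failure probability is therefore at most $\sum_te^{-t}/n<1/n$.

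If $H$ is round, integrate (A1) over the level sets of $\|Ux\|^2$. This gives
$$
\int_H(1-\|Ux\|^2)\,d\mu\le6\theta'\hat\mu(H)+e^{-t}\le28\theta'\mu(H),
$$
which proves (H2).

At the end of round $t$, the stopping rule and (A1) give
$$
\mu\big(R\cap U_G^{-1}(P)\big)\le\Big(\frac{8}{\kappa\kappa_1\theta'}+1\Big)e^{-t}
$$
for every existing round granule $G$ and every ball $P$ of radius $\rho$. The remainder of the whole ball obeys the same bound. All children created later lie in these remainders. This proves (H3), with $K$ equal to $e$ times the displayed constant.

It also shows that the remainders tend to zero in weight. The depth is bounded as in Theorem 1, with $\rho'$ and $\theta'$. Thus the algorithm builds a hierarchical universe. Each step examines at most $M_t^q$ candidates and makes a bounded number of principal component computations, so the running time is polynomial.

*Separation.* Apply Lemma 4 with $a=\ln n$ and $b=n\ln(r/\sigma)$. No flat granule has weight greater than $e^{-b}$. Take a cell $C\subset G$ and its number $h$. At the end of round $\lfloor h\rfloor$, the granule $G$ is known, but no child that meets $C$ is known. By then
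$$
M=O\big(n^2(h+\ln n)e^{2h}\big)\le e^{6h}
$$
examples have been read. Both estimates follow from (12). ∎

## 6. Conclusions

Every distribution in a ball is a hierarchy of self-whitened granules. The depth depends only on the resolution and the contraction ratio. The weights of the children determine Fisher separability inside each round granule.

On a branch that ends in a light granule, the cost must make a large jump within boundedly many levels. The level before this jump is postclassical. For the density class of the prototype theorem, this gives a separation law for every $r>0$. Its exponent takes the values $1,1/2,1/3,\dots$, and hierarchical distributions show that each value is exact.

## 7. Discussion

Theorem 1 is a finite-dimensional form of the picture in [1], and it differs from that picture in two respects. First, children are smaller than their parent by a prescribed factor $\rho$, which replaces compactness in an infinite-dimensional space. Second, whitening a granule need not send the other data far away, since a general distribution has no gaps. The dispatcher removes those data instead.

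The favourable training size in Theorem 5 depends on the distribution and on the error, and the algorithm does not certify that it has been reached. This is why the theorem is compatible with the distribution-free lower bound of [4]. At a fixed sample size, unseen clusters can spoil a corrector. Along one branch of the hierarchy, such clusters appear at no more than $L$ scales.

Two questions remain. Our constants are independent of the dimension but large, and practical estimates would require much better ones. At the transition points $r=\rho_i^{\,j}$, the results above place the exponent between $1/(j+1)$ and $1/j$ without determining it.

## Appendix A. Two Standard Inequalities

**Relative Vapnik–Chervonenkis inequality** ([17], Theorem 5.1). Fix a Borel set $R\subset\mathbb R^n$. Its subsets defined by at most three polynomial inequalities of degree at most two form a class of VC dimension $O(n^2)$. Let $\hat\nu$ be the empirical measure of $M$ independent points from a distribution $\nu$. With probability at least $1-\delta$, all sets $Q$ of this class satisfy
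$$
\hat\nu(Q)\le2\nu(Q)+\Delta,\qquad
\nu(Q)\le2\hat\nu(Q)+\Delta,\qquad
\Delta=K_0\,\frac{n^2\ln(2M/\delta)}{M}, \tag{A1}
$$
where $K_0$ is an absolute constant.

**Gaussian quadratic forms** ([18], Lemma 1, with Anderson's inequality [19] for the shift). Let $Z$ have law $\mathcal N_s$. Let $\|D\|_{\rm HS}^2\ge m\|D\|^2>0$, and put $J=\|D\|_{\rm HS}^2/n$. For $0<\eta<1$ and every vector $z$,
$$
\mathbf P\big(\|DZ\|^2>(1+\eta)s^2J\big)\le e^{-\eta^2m/16},\qquad
\mathbf P\big(\|DZ+z\|^2<(1-\eta)s^2J\big)\le e^{-\eta^2m/16}. \tag{A2}
$$
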